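# The Optimal Error Probability in Uniformity Testing via the Log-Cosh Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformity tester uses $n$ samples to decide whether a distribution on $m$ elements is uniform or $\varepsilon$-far from uniform. Gupta and Price showed that the Huber statistic fails with probability $e^{-(1+o(1))L}$, where $L=n^2\varepsilon^4/m\to\infty$, provided that $\varepsilon\to0$, $n\varepsilon^2/m\to0$ and $m\ge C\log n$. Such a bound, like any sharp constant in the sample complexity, determines the failure probability only up to a factor $e^{o(L)}$.

We determine the smallest failure probability of any tester up to a factor $1+o(1)$. The result holds whenever $\varepsilon\to0$, $L\to\infty$ and $n\varepsilon^2/m=O(1)$, and it extends to the tradeoff between the two kinds of error. For $n\varepsilon^2/m\to0$ the optimum is attained by a sum of log-cosh terms. For $n\varepsilon^2/m=\Theta(1)$ it is attained after adding one quadratic correction. We also show that, in part of its own regime, every Huber tester fails more often than necessary by an unbounded factor.

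## 1 Introduction

Distribution testing began with the following problem [GR11, BFRSW00]. We see $n$ samples from a distribution on $[m]$. We must accept if it is the uniform distribution $p$, and reject if its total variation distance from $p$ is at least $\varepsilon$. Let $\delta_-$ be the probability that a tester rejects $p$, and let $\delta_+$ be the largest probability that it accepts an $\varepsilon$-far distribution. We study
$$\delta^*=\delta^*(n,m,\varepsilon):=\min_{\text{testers}}\max(\delta_-,\delta_+),$$
where testers may be randomized. Write
$$\lambda=\frac nm,\qquad \mu=2\varepsilon\sqrt\lambda,\qquad L=\frac{n^2\varepsilon^4}{m}=\frac{m\mu^4}{16}.$$

Diakonikolas, Gouleakis, Peebles and Price [DGPP18] found $\log(1/\delta^*)$ up to a constant factor. Gupta and Price [GP22] introduced the Huber statistic and proved that its failure probability is
$$\exp\big(-(1+o(1))L\big)\tag{1}$$
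when $\varepsilon,\mu\to0$, $L\to\infty$ and $m\ge C\log n$. Equivalently, it uses $(1+o(1))\sqrt{m\log(1/\delta)}/\varepsilon^2$ samples. They left the regime $\mu=\Theta(1)$ open.

Their work was motivated by experiments in which one tester failed two to ten times as often as another. An estimate like (1) cannot rule out gaps of that size, since two testers can both satisfy it while the ratio of their error rates tends to infinity. We therefore ask for $\delta^*$ itself, in the following regime.

**Assumption 1.** $\varepsilon\to0$, $L\to\infty$ and $\mu=O(1)$.

This contains both the regime of (1) and the open intermediate regime. It has no condition relating $m$ to $\log n$.

| Tester | Optimal exponent? | Error $(1+o(1))\delta^*$? |
|---|---|---|
| TV | No [GP22] | No |
| Huber | **Yes** ([GP22], Theorem 1.3) | No (Theorem 1.5) |
| Log-cosh | **Yes** | **Yes** (Theorem 1.3) |

*Figure 1: Three testers at $n=m$ and $n^{-1/8}\ll\varepsilon\ll1$.*

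**Step 1: Find the hardest alternative.** Consider the $\varepsilon$-far distribution in which a fraction $g$ of the bins have mass $u_1/m$ and the rest have mass $u_0/m$, where
$$u_1=1+\frac\varepsilon g,\qquad u_0=1-\frac{\varepsilon}{1-g}.$$
Put $b(g)=\frac12\log(u_1/u_0)$ and $\mathrm{kl}(g)=-g\log u_1-(1-g)\log u_0$, and let $\mathrm{ent}(g)$ be the binary entropy in nats. If the heavy bins are placed at random, the log-likelihood ratio is approximately a sum over bins of
$$f_{g,w}(y)=\log\big(2\cosh(b(g)(y-\lambda)+w)\big)-(2g-1)w-\mathrm{ent}(g)-\lambda\,\mathrm{kl}(g)$$
for a suitable $w$, where $y$ is the count in the bin. For $0<s<1$ define
$$\Psi(s)=\max_{1/4\le g\le3/4}\ \min_{w,z\in\mathbb R}\ \log \mathbb E_{Y\sim\mathrm{Poi}(\lambda)}\,e^{z(Y-\lambda)+sf_{g,w}(Y)}.\tag{2}$$
Let $(\gamma,w,z)$ be the optimizer, and put $f=f_{\gamma,w}$ and $b=b(\gamma)$. For a histogram $(Y_1,\dots,Y_m)$, the *log-cosh statistic* and its centered version are
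$$S=\sum_j f(Y_j),\qquad T=S-m\Psi'(s).$$

**Step 2: Account for the number of heavy bins.** When $\mu=\Theta(1)$, changing the number of heavy bins by about $\sqrt m$ changes the error by a constant factor. The tester tracks this number through
$$W=\frac1{\sqrt m}\sum_j\big(t(Y_j)-(2\gamma-1)\big),\qquad t(y)=\tanh(b(y-\lambda)+w).$$
The constants in the answer are one-dimensional integrals. Let $X$ have density proportional to $e^{-x^2/2}\cosh^s(\mu x)$, and set
$$\Delta=\operatorname{Var}[X]\operatorname{Var}[\log\cosh\mu X],\qquad v=1-\mathbb E\tanh^2\mu X,$$
$$\omega=1-v-\frac{\mathbb E[X\tanh\mu X]^2}{\mathbb E X^2},\qquad \alpha=1-\mu^2+2\mu\,\mathbb E[X\tanh\mu X],$$
$$\vartheta=\min\Big\{\frac1v,\ \frac{1-\alpha(v+\omega)}{(1-s)\,\omega\,(1-\alpha v)}\Big\},\qquad \varrho=\alpha+\vartheta(1-\alpha v),\qquad \Gamma=\frac{\varrho^{s/2}}{\sqrt{1+s\vartheta\omega}}.\tag{3}$$
The *corrected tester* with threshold $\tau$ rejects when
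$$T+h(W)>\tau,\qquad h(x)=\tfrac12\log\varrho-\min(\vartheta x^2/2,\,M),\tag{4}$$
where $M\to\infty$ sufficiently slowly.

**Theorem 1.1 (Optimal error).** *Under Assumption 1, $\Psi$ has a minimizer $s\in(0,1)$. With all constants evaluated at this $s$,*
$$\delta^*=(1+o(1))\,\frac{\Gamma\,e^{m\Psi(s)}}{s^{1-s}(1-s)^s\sqrt{2\pi m\Delta}}.\tag{5}$$

This is one point on the optimal tradeoff curve.

**Theorem 1.2 (Tradeoff).** *Let Assumption 1 hold, let $s$ stay in a compact subset of $(0,1)$, and let $\tau=O(1)$. Put*
$$\hat\delta_-=\frac{\Gamma\,e^{m(\Psi(s)-s\Psi'(s))-s\tau}}{s\sqrt{2\pi m\Delta}},\qquad \hat\delta_+=\frac{\Gamma\,e^{m(\Psi(s)+(1-s)\Psi'(s))+(1-s)\tau}}{(1-s)\sqrt{2\pi m\Delta}}.$$

1. *Every tester has $(1-s)\,\delta_-/\hat\delta_-+s\,\delta_+/\hat\delta_+\ge1-o(1)$.*
2. *Some tester has $\delta_-\le(1+o(1))\hat\delta_-$ and $\delta_+\le(1+o(1))\hat\delta_+$. If $\mu\to0$, it suffices to reject when $T>\tau$. If $\mu=\Theta(1)$, the tester (4) suffices.*

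**The sublinear regime.** In the regime of (1) the formula simplifies.

**Theorem 1.3 (Sublinear regime).** *Let Assumption 1 hold with $\mu\to0$, and let $s$ minimize $\Psi$. The tester that rejects when $S>0$ fails with probability $(1+o(1))\delta^*$, and*
$$\delta^*=\frac{1+o(1)}{\sqrt{4\pi L}}\exp\Big(-L\big[1-\mu^2-2\varepsilon^2+O(\mu^4+\varepsilon^4)\big]\Big).$$

The Gaussian approximation that guides [GP22] predicts the error $\Pr[N(0,1)>\sqrt{2L}]\sim e^{-L}/\sqrt{4\pi L}$. By Theorem 1.3, this prediction is asymptotic to $\delta^*$ exactly when $L\ll\min(m^{1/3},\varepsilon^{-2})$. Beyond that range no tester matches it.

**Sample complexity.** Let $n^*$ be the least $n$ with $\delta^*\le\delta$. Inverting (5) locates $n^*$ well beyond its leading constant.

**Corollary 1.4.** *Let $(n,m,\varepsilon)$ satisfy Assumption 1, and suppose the main term of (5) is $(1+o(1))\delta$. Then $n^*=\big(1+o(1/\log(1/\delta))\big)\,n$.*

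**Analysis of Huber.** The Huber statistic is $\sum_jh_\beta(Y_j-\lambda)$, where $h_\beta(x)=x^2$ for $|x|\le\beta$ and $h_\beta(x)=2\beta|x|-\beta^2$ otherwise. A finer analysis of this statistic cannot give Theorem 1.3.

**Theorem 1.5 (Huber).** *Let $n=m$ and $n^{-1/8}\ll\varepsilon\ll1$. For every choice of $\beta=\beta(n)$, every tester that depends only on the Huber statistic has $\max(\delta_-,\delta_+)/\delta^*\to\infty$. The same holds for the collisions and TV statistics.*

### 1.1 Related work

Paninski [Pan08] proved the $\Omega(\sqrt m/\varepsilon^2)$ lower bound using random two-level alternatives. The dependence on $\delta$ is known up to constant factors for uniformity [DGPP18], for unequal errors [Kim26], and for arbitrary reference distributions [Zha26]. Huang and Meyn [HM13] found the optimal exponent for fixed $\varepsilon$ and $n\ll m$.

Besides [GP22], two lines of work are closest to ours. Dang, McKelvie, Valiant and Wang [DMVW23] choose a separable statistic by optimizing its Chernoff bound. They match its exponent with a lower bound in a limit where each domain element is split into many copies. The program (2) is a version of their game for a uniform null and a fixed sample size. We do not claim the log-cosh shape as new: it arises in their work, and it is classical in Gaussian signal detection [IS03]. Their results concern the exponent, whereas ours concern the probability.

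Kipnis [Kip23, Kip26] showed that the Gaussian prediction gives the limiting minimax risk when $L$ tends to a constant, under Poisson sampling and under multinomial sampling with $n=O(m)$. He notes that the equivalence need not hold when $L\to\infty$. Theorem 1.3 says when it does. Ermakov [Erm11] obtained asymptotics of small error probabilities for smooth alternatives in Gaussian white noise.

Several of our tools are borrowed. Tilting followed by a local limit theorem is the method of Bahadur and Ranga Rao [BR60]. Conditioning on the sample size by Fourier inversion follows Holst [Hol79]. The reduction to two-level alternatives comes from [DGPP18, GP22]. Lemma B.4 uses a quantitative form of the known fact that a log-concave sequence has a log-concave exponential generating function [Gur09]. Han and Niles-Weed [HN24] compare permutation mixtures with product mixtures, and Lemma D.2 is an asymptotically exact comparison of this kind on the rare event where errors occur.

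### 1.2 Future work

We do not treat $\mu\to\infty$ or fixed $\varepsilon$. For fixed $\varepsilon$ and $n\ll m$ the log-likelihood ratio is nearly lattice-valued, so we expect a different prefactor. Our proofs also give no rate for the $o(1)$ in (5).

## 2 Proof Overview

### 2.1 The Exponent

The optimizer of (2) defines a tilted law $R$ for the count in one bin. The parameter $z$ makes the expected sample size $n$, and $w$ makes the expected posterior fraction of heavy bins $\gamma$.

The statistic is designed for the fraction $\gamma$, but it must work for every fraction $g$. We show that the logarithm of its Chernoff bound is a concave function of $g$ with a critical point at $\gamma$. Since this function is multiplied by $m$, it matters that the identity is exact.

### 2.2 The Prefactor

After tilting, both kinds of error come from histograms with $T=O(1)$. On this event a local limit theorem shows that $T$ is asymptotically spread like Lebesgue measure, and that $W$ is an independent $N(0,\omega)$ variable.

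On the same event, the likelihood ratio for $\gamma m+\zeta\sqrt m/2$ randomly placed heavy bins is asymptotically $e^Sd_\zeta(W)$, where
$$d_\zeta(x)=v^{-1/2}\exp\Big(\frac{\alpha\zeta^2}2-\frac{(\zeta-x)^2}{2v}\Big).\tag{6}$$
This leaves a one-dimensional game, in which the adversary picks a law for $\zeta$ and the tester picks a function of $W$. Its value is $\Gamma$. For small $\mu$ the adversary takes $\zeta=0$, and for large $\mu$ it takes $\zeta$ Gaussian. These are the two cases of the minimum in (3).

**Comparison to Gupta–Price.** The analysis in [GP22] approximates a log moment generating function to within $o(L)$ and applies the Gärtner–Ellis theorem. We keep the exponent exact and approximate only local probabilities under the tilted law. A decay estimate for characteristic functions makes the condition $m\ge C\log n$ unnecessary.

### 2.3 Organization of the Appendix

Appendix A collects background. Appendix B analyzes (2), and Appendix C proves the local limit theorem. Appendix D proves Theorems 1.1–1.3 and Corollary 1.4. Appendix E proves Theorem 1.5.

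## A Background

**Setting.** Assumption 1 holds throughout, so $m\to\infty$ and $m\lambda^2\to\infty$. The parameter $s$ stays in a compact subset of $(0,1)$. Constants may depend on this set and on the bound for $\mu$, and claims hold far enough along the sequence of parameters.

It suffices to prove each result along subsequences. We therefore assume that $\mu\to\mu_0$, that $s\to s_0$, that $\tau$ converges, and that $\lambda$ is bounded or tends to infinity. If $\mu_0>0$ then $\lambda\to\infty$.

### A.1 Cited facts

A function is *Schur-convex* if it is nondecreasing in the majorization order.

**Fact A.1** [Rin73]. If $\phi$ is Schur-convex and $Y$ is multinomial with parameters $(n,q)$, then $\mathbb E\phi(Y)$ is Schur-convex in $q$.

**Fact A.2** (Platonov; see [Pit97]). Let $B$ be a sum of independent Bernoulli variables, with mean $a$ and variance $\varsigma^2>0$. For a universal $C$ and all integers $k$,
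$$\big|\varsigma\Pr[B=k]-(2\pi)^{-1/2}e^{-(k-a)^2/(2\varsigma^2)}\big|\le C/\varsigma.$$

**Fact A.3** (Beurling–Selberg; see [Vaa85]). For every bounded interval $I$ there are continuous integrable functions $\chi_-\le 1_I\le\chi_+$ with compactly supported Fourier transforms and with $\int(\chi_+-\chi_-)$ arbitrarily small.

### A.2 Worst case distributions

Call an integer $k$ *admissible* if $1\le k\le(1-\varepsilon)m$. Let $q^{(k)}$ be the two-level distribution with $g=k/m$.

**Lemma A.4.** *If the rejection indicator of a tester is Schur-convex, then $\delta_+$ is attained at $q^{(k)}$ for some admissible $k$.*

*Proof.* Let $q$ be $\varepsilon$-far. The number $k$ of bins with $q_j>1/m$ is admissible. Average $q$ over these bins and over their complement, which preserves its distance from $p$. Then mix with $p$ until the distance is $\varepsilon$. The result is a permutation of $q^{(k)}$ and is majorized by $q$. Apply Fact A.1. ∎

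### A.3 Regular laws

Call a law $\nu$ on the nonnegative integers *regular* if $\log(\nu(y)/\mathrm{Poi}_\lambda(y))$ is $O(\varepsilon)$-Lipschitz in $y$. Put $y_0=\lfloor\lambda\rfloor$ and
$$U(y)=\frac{y-\lambda}{\sqrt\lambda},\qquad Q(y)=\frac{(y-y_0)(y-y_0-1)}{\lambda},\qquad J=\{y:|y-\lambda|\le2+\sqrt\lambda\}.$$

**Lemma A.5.** *Let $Y,Y'$ be independent with a regular law $\nu$, and fix $A>0$.*

- *(a) $|\log(\nu(y)/\mathrm{Poi}_\lambda(y))|\lesssim\varepsilon|y-\lambda|+\mu$.*
- *(b) $\mathbb E[(Y-Y')^2;\,Y,Y'\in J]\gtrsim\lambda$.*
- *(c) $\mathbb Ee^{A\varepsilon|Y-\lambda|}$ and $\mathbb E[U^2+Q^2]$ are $O(1)$, and $\mathbb E[U^4+Q^4]=O(1+\lambda^{-2})$.*
- *(d) If $\mu_0=0$, then $\det\operatorname{Cov}(U,Q)\to2$ and $\mathbb E[Q^2\varepsilon|Y-\lambda|]\to0$.*

*Proof.* Under $\mathrm{Poi}_\lambda$ we have $\mathbb Ee^{x(Y-\lambda)}=e^{\lambda(e^x-1-x)}=O(1)$ for $x=O(\varepsilon)$. Cauchy–Schwarz then gives $\mathbb Ee^{\pm C\varepsilon|Y-\lambda|}=e^{O(\mu)}$. The density ratio has mean 1, so its logarithm, interpolated linearly, is $O(\mu)$ at $\lambda$. This proves (a). Hence $\nu\asymp\mathrm{Poi}_\lambda$ on $J$, which gives (b).

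By (a), $\nu\lesssim\mathrm{Poi}_{\lambda e^{C\varepsilon}}+\mathrm{Poi}_{\lambda e^{-C\varepsilon}}$. Both means are $\lambda+O(\min(\lambda,\sqrt\lambda))$, so (c) follows from Poisson moments. For $\lambda<1$ this uses $Q(0)=Q(1)=0$.

For (d), we have
$$\mathbb E_{\mathrm{Poi}_\lambda}\big[(1+U^2+Q^2)(\varepsilon|Y-\lambda|+\mu)e^{C\varepsilon|Y-\lambda|}\big]=O(\varepsilon+\mu).$$
For $\lambda\ge1$ this holds because $\varepsilon|Y-\lambda|=\mu|U|/2$. For $\lambda<1$ it holds because $\mathrm{Poi}_\lambda(y)(1+U^2+Q^2)\lesssim(1+y^4)/y!$. With (a), this gives the second claim and shows that $\operatorname{Cov}(U,Q)$ is within $o(1)$ of its Poisson value. Under the Poisson law, $Q$ is an affine function of $U$ plus $((Y-\lambda)^2-Y)/\lambda$. The last term is uncorrelated with $U$ and has variance 2. ∎

## B The Saddle Point

Let $F(g,w,z)$ be the objective in (2), and let $G(g)=\min_{w,z}F$. Write $t_{g,w}(y)=\tanh(b(g)(y-\lambda)+w)$. Taylor expansion gives
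$$\frac{b(g)}\varepsilon\to\frac1{2g(1-g)}\quad\text{and}\quad\frac{\mathrm{kl}(g)}{\varepsilon^2}\to\frac1{2g(1-g)}\qquad\text{in }C^2[\tfrac14,\tfrac34].\tag{7}$$
If $ga_1+(1-g)a_0=0$, then collecting the two exponentials into a hyperbolic cosine gives
$$ge^{a_1}u_1^y+(1-g)e^{a_0}u_0^y=(u_0u_1)^{(y-\lambda)/2}e^{f_{g,w}(y)},\qquad 2w=\log\tfrac g{1-g}+a_1-a_0+2\lambda b(g).\tag{8}$$
Every real $w$ arises in this way.

### B.1 Locating the optimizer

**Lemma B.1.** *For $g\in[1/4,3/4]$, $F$ has a unique minimizer $(w,z)$, which is smooth in $(s,g,\lambda)$. It satisfies $w=O(1)$ and $z=O(\varepsilon)$. The law $R(y)=\mathrm{Poi}_\lambda(y)e^{z(y-\lambda)+sf_{g,w}(y)-F}$ is regular, and*
$$\mathbb E_RY=\lambda,\qquad \mathbb E_R\,t_{g,w}=2g-1.\tag{9}$$

*Proof.* Keeping only the terms $y=0$ and $y=y_0+1$ shows that $F\to\infty$ as $|w|+|z|\to\infty$. The Hessian of $F$ in direction $(x_1,x_2)$ is
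$$\operatorname{Var}_R[sx_1t_{g,w}+x_2Y]+sx_1^2\,\mathbb E_R[1-t_{g,w}^2]>0.\tag{10}$$
This gives existence, uniqueness and smoothness. Equation (9) is the first-order condition.

Summing $(y+1)R(y+1)$ over $y$ and using (9) gives
$$e^{-z}=\mathbb E_R\,e^{s(f_{g,w}(Y+1)-f_{g,w}(Y))}.\tag{11}$$
Since $f_{g,w}$ is $b(g)$-Lipschitz, $|z|\le b(g)$ and $R$ is regular. Thus $b(g)(Y-\lambda)$ is bounded in $L^2(R)$, and $|\mathbb E_Rt_{g,w}|\le1/2$ forces $w=O(1)$. ∎

**Lemma B.2.** *Let $\mu_0=0$, $\eta^2=\mu^2+2\varepsilon^2$ and $d=2g-1$. Uniformly for $g\in[1/4,3/4]$,*
$$G(g)=-\frac{s(1-s)}4\mu^4\Big[\frac1{(1-d^2)^2}-\frac{2(2-s)}3\eta^2+O(d^2\eta^2+\eta^4)\Big].$$

*Proof.* In this proof $Y\sim\mathrm{Poi}_\lambda$. Let $r_u(y)=u^ye^{-\lambda(u-1)}$ and $\ell=gr_{u_1}+(1-g)r_{u_0}$. By (8), $\log\mathbb E\ell^s=F(g,w_0,z_0)$ for some $w_0=O(1)$ and $z_0=O(\varepsilon)$.

**Value at $(w_0,z_0)$.** Let $a$ equal $u_1-1$ with probability $g$ and $u_0-1$ otherwise. Then $\mathbb Ea=0$, $\mathbb Ea^2=4\varepsilon^2/(1-d^2)$ and $\mathbb Ea^3=O(|d|\varepsilon^3)$. For independent copies $a_1,\dots,a_k$,
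$$\mathbb E\ell^k=\mathbb E\exp\Big(\lambda\Big[\prod_i(1+a_i)-1-\sum_ia_i\Big]\Big).$$
Expand this as a power series. By inclusion–exclusion, $\mathbb E(\ell-1)^k$ retains the monomials that contain every $a_i$. Since $\mathbb Ea=0$, each $a_i$ must occur at least twice. Such a monomial of degree $D$ carries $\lambda^j$ with $2\le j\le D/2$, so it is at most $C^D\mu^4\eta^{D-4}$.

For $k=3$, the terms of degree six sum to $(\mathbb Ea^2)^3(\lambda^3+\lambda^2/2)$, and those of degree seven contain a factor $\mathbb Ea^3$. Using $|d|\eta^3\le d^2\eta^2+\eta^4$, we get
$$\mathbb E(\ell-1)^2=\frac{\mu^4}{2(1-d^2)^2}+O(\mathcal R),\qquad \mathbb E(\ell-1)^3=\mu^4\eta^2+O(\mathcal R),\qquad \mathbb E(\ell-1)^4=O(\mu^4\eta^4),$$
where $\mathcal R=\mu^4(d^2\eta^2+\eta^4)$. The cubic Taylor polynomial of $x^s$ at 1 has error $O((x-1)^4)$ on all of $[0,\infty)$. Hence $\log\mathbb E\ell^s$ has the stated expansion.

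**Gain from minimizing.** Since $\mathbb E[Y-\lambda]=\mathbb E[(Y-\lambda)\ell]=0$, at $(w_0,z_0)$ we have
$$|\partial_zF|\lesssim\mathbb E\big[|Y-\lambda|(\ell-1)^2\big]\lesssim\sqrt\lambda\,\mu^2\eta^2.$$
Next, $\partial_wF=s\,\mathbb E[\ell^s(t_{g,w_0}-d)]/\mathbb E\ell^s$, and
$$\ell\,(t_{g,w_0}-d)=2g(1-g)(r_{u_1}-r_{u_0}),\qquad \ell^s=\ell+(s-1)\ell(\ell-1)+O((\ell-1)^2).$$
Also $\mathbb Er_{u_i}=1$ and $\mathbb E[r_{u_i}(\ell-1)]=\mathbb Ee^{\lambda(u_i-1)a}-1=O(\mu^4)$. Therefore $\partial_wF=O(\mu^4)$.

On the segment from $(w_0,z_0)$ to the minimizer, the tilted law is regular and $w=O(1)$. There (10) is $\gtrsim x_1^2+\lambda x_2^2$, by Lemma A.5. So minimizing lowers $F$ by $O((\partial_wF)^2+(\partial_zF)^2/\lambda)=O(\mu^4\eta^4)$. ∎

From now on $(\gamma,w,z)$ is an optimizer of (2), and $R$ is its tilted law. For $Z_0\sim N(0,1)$ put
$$\ell_\infty(x)=e^{-\mu_0^2/2}\cosh\mu_0x,\qquad \Psi_\infty(s)=\log\mathbb E\,\ell_\infty(Z_0)^s.$$

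**Lemma B.3.** *We have $\gamma\to1/2$ and $w\to0$. Under $R$, $\mu U$ converges in law and in all moments to $\mu_0X$, where $X$ has parameters $(\mu_0,s_0)$. If $\mu_0>0$, then $\Psi(s)\to\Psi_\infty(s_0)$.*

*Proof.* If $\mu_0=0$, Lemma B.2 gives $2\gamma-1=O(\eta^2)$. Lemma A.5(c) gives $\mu U\to0$ in all moments, and then (9) gives $w\to0$.

Let $\mu_0>0$. By the central limit theorem, (7) and Lemma A.5(c), $F(g,w,z'/\sqrt\lambda)$ converges locally uniformly to
$$F_\infty(g,w,z')=\log\mathbb E\,e^{z'Z_0+s_0f^\infty_{g,w}(Z_0)}.$$
Here, with $b_g=\mu_0/(4g(1-g))$,
$$f^\infty_{g,w}(x)=\log(2\cosh(b_gx+w))-(2g-1)w-\mathrm{ent}(g)-\mu_0b_g/2.$$
At $g=1/2$, the function $F_\infty$ is even and strictly convex in $(w,z')$. Its only minimizer is the origin, where it equals $\Psi_\infty(s_0)$.

We claim that every other $g$ has a smaller minimum. Let
$$k(\theta)=\log\mathbb E\,\ell_\infty(\theta+Z_0)^{s_0-1}=\log\mathbb E\big[e^{\theta Z_0-\theta^2/2}\ell_\infty(Z_0)^{s_0-1}\big].$$
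This function is even, and $k(\mu_0)=\Psi_\infty(s_0)$. It is strictly concave, because $k''(\theta)$ is $-(1-s_0)\mu_0$ times the covariance of $x$ and $\tanh\mu_0x$ under a tilted law. Put $\theta_1=\mu_0/(2g)$ and $\theta_0=-\mu_0/(2(1-g))$. As $g\theta_1+(1-g)|\theta_0|=\mu_0$, for $g\ne1/2$ we get
$$\bar k:=gk(\theta_1)+(1-g)k(\theta_0)<\Psi_\infty(s_0).$$
Let
$$\ell'(x)=g\,e^{\bar k-k(\theta_1)+\theta_1x-\theta_1^2/2}+(1-g)\,e^{\bar k-k(\theta_0)+\theta_0x-\theta_0^2/2}.$$
As in (8), $\log\ell'$ is some $f^\infty_{g,w}$ plus a multiple of $x$. Moreover $\mathbb E[\ell'\ell_\infty^{s_0-1}]=e^{\bar k}$. Hölder's inequality now proves the claim:
$$\min_{w,z'}F_\infty\le\log\mathbb E(\ell')^{s_0}\le s_0\bar k+(1-s_0)\Psi_\infty(s_0)<\Psi_\infty(s_0).$$

By Lemma B.1, the minimizers $(w,z\sqrt\lambda)$ stay bounded. Hence $(\gamma,w,z\sqrt\lambda)\to(1/2,0,0)$. The remaining statements follow from the formula for $R$ and Lemma A.5(c). ∎

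### B.2 No other split is harder

Let $\tilde z=z-\frac12\log(u_0(\gamma)u_1(\gamma))=O(\varepsilon)$. For $u\ge0$ define the probability law
$$R_u(y)=\mathrm{Poi}_\lambda(y)\,u^y\,e^{\tilde z(y-\lambda)+(s-1)f(y)-K(u)},$$
where $K(u)$ normalizes it. Put $H(g)=gK(u_1(g))+(1-g)K(u_0(g))$.

**Lemma B.4.** *For all $0<g\le1-\varepsilon$,*
$$H(g)\le\Psi(s)-c\mu^4(g-\gamma)^2.$$
*Moreover $\gamma$ is unique, and $\Psi'(s)=\mathbb E_Rf$.*

*Proof.* **Tangency.** By (8) and the AM–GM inequality,
$$e^{H(g)}=\min_{w'}\mathbb E_{\mathrm{Poi}_\lambda}\Big[(u_0(g)u_1(g))^{(Y-\lambda)/2}\,e^{f_{g,w'}(Y)+\tilde z(Y-\lambda)+(s-1)f(Y)}\Big].$$
At $g=\gamma$ the expectation is $e^{\Psi}\mathbb E_Re^{f_{\gamma,w'}-f}$. This is convex in $w'$, and by (9) it is stationary at $w'=w$. So $H(\gamma)=\Psi$.

For $g\in[1/4,3/4]$, apply Hölder's inequality, with weights $s$ and $1-s$, to the minimizing integrand and to $e^{z(Y-\lambda)+sf(Y)}$. The powers of $e^f$ cancel, and we obtain
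$$G(g)\le sH(g)+(1-s)\Psi,\tag{12}$$
with equality at $\gamma$. By Lemma B.3, $\gamma$ is an interior maximizer of $G$. Hence $sH'(\gamma)=G'(\gamma)=0$.

**Concavity.** We have $(y+1)R_u(y+1)=\rho(y)R_u(y)$, where
$$\rho(y)=\lambda u\,e^{\tilde z-(1-s)(f(y+1)-f(y))}$$
is decreasing because $f$ is convex. Thus, for $u>0$ and independent $Y,Y'\sim R_u$,
$$u^2K''(u)=\mathbb E[Y(Y-1)]-(\mathbb EY)^2=\tfrac12\mathbb E\big[(Y-Y')(\rho(Y)-\rho(Y'))\big]\le0.$$
If $|u-1|\le2\varepsilon$, then $R_u$ is regular and $\rho(y)-\rho(y+1)\gtrsim\lambda\varepsilon^2$ on $J$. Lemma A.5(b) then gives $K''(u)\le-c\lambda^2\varepsilon^2$. For every $g$, one of $u_0,u_1$ is within $2\varepsilon$ of 1. Therefore
$$H''(g)=\frac{\varepsilon^2}{g^3}K''(u_1)+\frac{\varepsilon^2}{(1-g)^3}K''(u_0)\le-c\mu^4.$$
This proves the bound on $H$, the endpoint following by continuity. By (12), $\gamma$ is the only maximizer of $G$. The envelope theorem then gives $\Psi'=\mathbb E_Rf$. ∎

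**Lemma B.5.** *$\Psi$ has a minimizer $s^*$ on $(0,1)$, and any minimizer converges to an interior point determined by $\mu_0$. Also $-m\Psi(s^*)\asymp L$. If $\mu_0=0$, then $s^*\to1/2$ and $m\Psi(s^*)=-L[1-\eta^2+O(\eta^4)]$.*

*Proof.* The function $sf_{g,w}(y)$ is jointly convex in $(s,sw)$, being the perspective of a convex function of $w$. So $F$ is convex in $(s,sw,z)$, and $\Psi$ is convex.

By Lemmas B.2 and B.3, $\Psi/\mu^4$ converges pointwise to $-s(1-s)/4$ or to $\Psi_\infty/\mu_0^4$. Each limit is strictly convex and vanishes at 0 and 1. Hence the minimizers of $\Psi$ exist and converge to the minimizer of the limit, where the limit is negative.

If $\mu_0=0$, Lemma B.2 gives
$$16\Psi(s)/\mu^4=-1+\eta^2+(2s-1)^2+O(|2s-1|\eta^2+\eta^4).$$
Minimizing over $s$ gives the last claim. ∎

## C A Local Limit Theorem

Let $\tilde f$ be $f$ minus the affine function that agrees with it at $y_0$ and $y_0+1$. The interpolation formula gives
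$$\tilde f(y)=\tfrac12f''(y^*)\,\lambda Q(y),\qquad f''=b^2(1-t^2),\tag{13}$$
for some $y^*$ in the convex hull of $y,y_0,y_0+1$. So $\tilde f$ is $O(\varepsilon)$-Lipschitz and $|\tilde f|\lesssim\mu^2|Q|$. Also $f''\asymp\varepsilon^2$ wherever $\varepsilon|y-\lambda|=O(1)$.

**Lemma C.1.** *Fix $A$. Let $Y$ have a regular law, and let $\varphi=\mathbb E\,e^{i\theta Y+i\xi\tilde f(Y)+iat(Y)}$ with $|\theta|\le\pi$, $|\xi|\le A$ and $|a|\le1$. Then*
$$|\varphi|\le\exp\big(-c\min(1,\lambda\theta^2)-c\mu^4\xi^2+Ca^2\big)\qquad\text{and}\qquad|\varphi|\le\frac C{|\theta|\sqrt\lambda}.$$

*Proof.* Let $\|\cdot\|$ be the distance to $2\pi\mathbb Z$. Put $\phi(y)=\theta y+\xi\tilde f(y)$ and $B=\min_x\mathbb E\|\phi(Y)-x\|^2$. Then
$$1-|\varphi|=\min_x\mathbb E\big[1-\cos(\phi(Y)+at(Y)-x)\big]\ge cB-Ca^2.$$
So for the first bound it suffices to show $B\gtrsim\min(1,\lambda\theta^2)+\mu^4\xi^2$.

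Suppose $\lambda$ is bounded. The points $y_0,y_0+1,y_0+2$ have masses $\gtrsim1,\lambda,\lambda^2$ respectively. The first difference of $\phi$ at $y_0$ is $\theta$. The second has size $\asymp|\xi|\varepsilon^2=o(1)$. Hence $B\gtrsim\lambda\theta^2+\lambda^2\varepsilon^4\xi^2$.

Suppose $\lambda\to\infty$. Each integer in $[y_0,y_0+3\sqrt\lambda]$ has mass $\gtrsim\lambda^{-1/2}$. For an integer $1\le r\le\sqrt\lambda$, let $\nabla_r$ be the forward difference with step $r$. By the triangle inequality, $B$ is at least a constant times the average of $\|\nabla_r\phi\|^2+\|\nabla_r^2\phi\|^2$ over the integers in $[y_0,y_0+\sqrt\lambda]$. We use two steps.

- Take $r=\lceil c_A\sqrt\lambda\rceil$ with $c_A$ a small constant. Then $|\nabla_r^2\phi|$ is at most $\pi$ and is $\asymp|\xi|\mu^2$. So $B\gtrsim\mu^4\xi^2$.
- Take $r=\lfloor\min(\sqrt\lambda,\pi/|\theta|)\rfloor$. Then $\nabla_r\phi=r\theta+O(|\xi|\mu^2)$ and $\|r\theta\|^2\gtrsim\min(1,\lambda\theta^2)$. So $\min(1,\lambda\theta^2)\lesssim B+\mu^4\xi^2\lesssim B$.

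For the second bound, let $\nu$ be the law of $Y$, so that $\nu(y-1)/\nu(y)=(y/\lambda)e^{O(\varepsilon)}$. The phase $\xi\tilde f+at$ is $O(\varepsilon)$-Lipschitz. Summation by parts gives
$$|1-e^{i\theta}|\,|\varphi|\le\mathbb E\Big|1-\frac{\nu(Y-1)}{\nu(Y)}\Big|+O(\varepsilon)\lesssim\lambda^{-1/2}+\varepsilon\lesssim\lambda^{-1/2}.\qquad∎$$

Put $N=\sum_jY_j$ and $\mathcal N=2\pi\sqrt{nm\Delta}$. As $\mu\to0$ we have $\Delta\sim\mu^4/2$, $v\to1$, $\alpha\to1$ and $\omega\to0$. Thus $\mathcal N\asymp\sqrt{nm}\,\mu^2$ in all cases. In limiting expressions, the constants of Section 1 denote their limits, and $Z\sim N(0,\omega)$.

**Lemma C.2.** *Let $Y_1,\dots,Y_m$ be independent, and fix a bounded interval $I$.*

- *(a) If at least $m/3$ of them have regular laws, then $\sup_x\mathcal N\Pr[N=n,\ S\in x+I]=O(1)$, whatever the other laws are.*
- *(b) If $\mu_0=0$ and all laws are regular, then $\sup_x\mathcal N\Pr[N=n,\ S\in x+I]\le|I|+o(1)$.*
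- *(c) If all laws equal $R$, then for every bounded continuous $\psi$,*
$$\mathcal N\,\mathbb E[\psi(T,W);\,N=n,\ T\in I]\to\int_I\mathbb E\,\psi(x,Z)\,dx.$$

*Proof.* On $\{N=n\}$, $S$ differs from $\tilde S=\sum_j\tilde f(Y_j)$ by a constant. Let $\chi$ be one of the functions in Fact A.3, and fix $a\in\mathbb R$. Fourier inversion gives
$$\mathbb E[\chi(\tilde S-x)e^{iaW};\,N=n]=\frac1{4\pi^2}\int_{\mathbb R}\int_{-\pi}^{\pi}\hat\chi(\xi)\,\mathbb E\,e^{i\theta(N-n)+i\xi(\tilde S-x)+iaW}\,d\theta\,d\xi.\tag{14}$$
Substitute $\theta'=\theta\sqrt n$ and $\xi'=\xi\mu^2\sqrt m$, which produces the factor $1/(\sqrt{nm}\,\mu^2)$.

For $|\theta'|\le\sqrt m$, Lemma C.1 bounds the integrand by $Ce^{-c(\theta'^2+\xi'^2)}$. For $|\theta'|>\sqrt m$, use its second bound on two regular coordinates and its first on the other regular ones. The integrand is then at most $Ce^{-cm}m/\theta'^2$, and it vanishes unless $|\xi'|\lesssim\sqrt m$. So this region contributes $O(me^{-cm})$. Taking $\chi=\chi_+$ and $a=0$ proves (a).

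For (b) and (c), center the vector $m^{-1/2}\sum_j(U,\tilde f/\mu^2,t)(Y_j)$. By Lemma A.5(c), its covariance is bounded, and each $(U,\tilde f/\mu^2,t)(Y_j)$ has fourth moments $O(1+\lambda^{-2})=o(m)$. By Lyapunov's theorem it converges along a subsequence to some $N(0,\Sigma)$. Let $\Sigma'$ be the upper left $2\times2$ block of $\Sigma$.

- If $\mu_0=0$, then (13) and Lemma B.3 give
$$\tilde f/\mu^2=\tfrac12Q\cdot\big(1+o(1)+O(\min(1,\varepsilon|y-\lambda|))\big).$$
By Lemma A.5(d) and its proof, $\operatorname{Cov}(U,\tilde f/\mu^2)$ is within $o(1)$ of the Poisson covariance of $(U,Q/2)$ for every coordinate. So $\det\Sigma'=1/2$. Also $\operatorname{Var}t\lesssim\mu^2\to0$.
- If $\mu_0>0$ and all laws equal $R$, then $\Sigma$ is the covariance of $(X,\ \mu_0^{-2}\log\cosh\mu_0X,\ \tanh\mu_0X)$. The middle entry is even and the others are odd, so it is uncorrelated with them.

In both cases $\det\Sigma'=\lim\Delta/\mu^4$, and the variance of the third coordinate given the first two is $\omega$.

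Since $L\to\infty$, we have $\hat\chi(\xi'/(\mu^2\sqrt m))\to\int\chi$. Taking absolute values inside (14) and using dominated convergence bounds $\mathcal N$ times (14) by $\int\chi_++o(1)$, for $\chi=\chi_+$ and $a=0$, uniformly in $x$. This proves (b).

In (c) we have $\mathbb EN=n$, and $T=\tilde S-\mathbb E\tilde S$ on $\{N=n\}$. Take $x=\mathbb E\tilde S$. By dominated convergence, $\mathcal N$ times (14) tends to $e^{-\omega a^2/2}\int\chi$. Replacing $\chi_+$ by $1_I$ changes this quantity by at most $\mathcal N\,\mathbb E[(\chi_+-\chi_-)(T);N=n]$, whose limit is arbitrarily small. Hence
$$\mathcal N\,\mathbb E[e^{iaW};\,N=n,\ T\in I]\to|I|\,e^{-\omega a^2/2}.$$
Lévy's continuity theorem, applied on each subinterval of $I$, gives (c). ∎

## D The Optimal Error

### D.1 Change of measure

Let $\mathsf M$ be $\mathcal N$ times the restriction of $R^{\otimes m}$ to $\{N=n\}$. Put
$$P_-=\frac{e^{m(\Psi-s\Psi')}}{\mathcal N\,\mathrm{Poi}_n(n)},\qquad P_+=\frac{e^{m(\Psi+(1-s)\Psi')}}{\mathcal N\,\mathrm{Poi}_n(n)}.$$
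By Stirling's formula, $\mathcal N\,\mathrm{Poi}_n(n)\sim\sqrt{2\pi m\Delta}$.

Under a distribution $q$, a histogram $y$ has probability $\prod_j\mathrm{Poi}_\lambda(y_j)(mq_j)^{y_j}/\mathrm{Poi}_n(n)$. Let $\Pr_k$ be the law of the histogram under a uniformly random permutation of $q^{(k)}$. Write its likelihood ratio against $p$ as $e^SD_k$. Then
$$d\Pr\nolimits_p=P_-\,e^{-sT}\,d\mathsf M,\qquad d\Pr\nolimits_k=P_+\,e^{(1-s)T}D_k\,d\mathsf M.\tag{15}$$

**Lemma D.1.** *For all admissible $k$ and all real $x$,*
$$\Pr\nolimits_k[T\le x]\lesssim P_+\,e^{(1-s)x-cL(k/m-\gamma)^2}.$$
*If $\mu_0=0$, then $\max_k\Pr_k[T\le\tau]\le(1+o(1))P_+e^{(1-s)\tau}/(1-s)$.*

*Proof.* Let $g=k/m$. Let $\mathbb E'$ refer to independent counts, of which $k$ have law $R_{u_1(g)}$ and the rest have law $R_{u_0(g)}$. Since $T$ is symmetric,
$$\Pr\nolimits_k[T\le x]=P_+\,e^{m(H(g)-\Psi)}\,\mathcal N\,\mathbb E'[e^{(1-s)T};\,N=n,\ T\le x].$$
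At least half of these laws are regular. Split $(-\infty,x]$ into unit intervals and apply Lemmas B.4 and C.2(a). This gives the first claim.

For $g\notin[1/4,3/4]$, the first claim gives $\Pr_k[T\le\tau]=o(P_+)$. For $g\in[1/4,3/4]$, all the laws are regular and $H(g)\le\Psi$. Apply Lemma C.2(b) to a fine partition of $[\tau-A,\tau]$, bound the rest by Lemma C.2(a), and let $A\to\infty$. ∎

### D.2 The likelihood ratio

**Lemma D.2.** *If $2\sqrt m\,(k/m-\gamma)\to\zeta\in\mathbb R$, then for every bounded interval $I$,*
$$\int_{T\in I}|D_k-d_\zeta(W)|\,d\mathsf M\to0.$$

*Proof.* Let $g=k/m$, $f_g=f_{g,w}$ and $t_g=t_{g,w}$. Mark heavy and light bins by signs $e_j=\pm1$. On $\{N=n\}$ the likelihood ratio is
$$e^{-n\,\mathrm{kl}(g)}\binom mk^{-1}\sum_{e:\ \sum e_j=2k-m}\exp\Big(b(g)\sum_je_j(Y_j-\lambda)\Big).$$
Insert the factor $e^{w(\sum e_j-(2k-m))}=1$, and use $\binom mk=e^{m\,\mathrm{ent}(g)}\Pr[\mathrm{Bin}(m,g)=k]$. This gives
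$$D_k=\exp\Big(\sum_j(f_g-f)(Y_j)\Big)\cdot\frac{\Pr[B=k\mid Y]}{\Pr[\mathrm{Bin}(m,g)=k]},\tag{16}$$
where, given $Y$, $B$ is a sum of independent Bernoulli variables with means $(1+t_g(Y_j))/2$.

**Removing the conditioning.** Let $\mathsf M_I$ be the restriction of $\mathsf M$ to $\{T\in I\}$, and split the bins into two nearly equal halves. Apply Lemma C.2(a) with one half held fixed. It shows that the marginal of $\mathsf M_I$ on either half is at most a constant times the product law. This has two consequences.

1. If $m\,\mathbb E_R\psi\to a$ and $m\operatorname{Var}_R\psi\to0$, then $\sum_j\psi(Y_j)\to a$ in $\mathsf M_I$-measure. This is Chebyshev's inequality on each half.
2. If $\psi\ge0$, then $\int\prod_j\psi(Y_j)\,d\mathsf M_I\lesssim(\mathbb E_R\psi^2)^{m/2}$. This is Cauchy–Schwarz between the halves.

**Convergence in measure.** By (7) and $\gamma\to1/2$, we have $b(g)-b=o(\varepsilon/\sqrt m)$. Hence $f_g-f$ is $o(\varepsilon/\sqrt m)$-Lipschitz, and $m\operatorname{Var}_R(f_g-f)\to0$.

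Since $G'(\gamma)=0$, the mean $\mathbb E_R\,\partial_gf_g$ vanishes at $\gamma$. Between $\gamma$ and $g$, (7) and Lemma B.3 give
$$\mathbb E_R\,\partial_g^2f_g=\mathbb E_R\big[b''(Y-\lambda)t_g+b'^2(Y-\lambda)^2(1-t_g^2)\big]-\mathrm{ent}''-\lambda\,\mathrm{kl}''\to8\mu_0\,\mathbb E[X\tanh\mu_0X]+4-4\mu_0^2=4\alpha.$$
So $m\,\mathbb E_R(f_g-f)\to\alpha\zeta^2/2$. By (1), the first factor in (16) tends to $e^{\alpha\zeta^2/2}$ in measure.

Now apply (1) to $(t_g-t)/\sqrt m$ and to $(1-t_g^2)/m$. In measure,
$$k-\mathbb E[B\mid Y]=\tfrac{\sqrt m}2(\zeta-W+o(1)),\qquad \operatorname{Var}[B\mid Y]=\tfrac m4(v+o(1)).$$
By Fact A.2, the second factor in (16) is $v^{-1/2}e^{-(\zeta-W)^2/(2v)}+o(1)$ in measure. Thus $D_k-d_\zeta(W)\to0$ in measure.

**Uniform integrability.** We have $|f_g-f|\lesssim m^{-1/2}(1+\varepsilon|y-\lambda|)$ and $\mathbb E_R(f_g-f)=O(1/m)$. So $\mathbb E_Re^{8(f_g-f)}=1+O(1/m)$, and by (2) the first factor is bounded in $L^4(\mathsf M_I)$.

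The second factor is always $O(\sqrt m)$. By Fact A.2 it is $O(1)$ unless $\sum_j(1-t_g(Y_j)^2)<cm$. For small $c$, (2) with $\psi=e^{-(1-t_g^2)}$ shows that this event has measure $e^{-\Omega(m)}$. So the second factor is also bounded in $L^4(\mathsf M_I)$.

Hence $D_k$ is bounded in $L^2(\mathsf M_I)$. Since $d_\zeta$ and the total mass of $\mathsf M_I$ are bounded, the convergence holds in $L^1$. ∎

### D.3 The limiting game

**Lemma D.3.** *For $\mu>0$ and $0<s<1$, the constants $\vartheta$ and $\varrho$ are positive. Let $\Pi=N(0,(1-\vartheta v)/\varrho)$ and $d_\Pi=\int d_\zeta\,d\Pi(\zeta)$. Then*
$$d_\Pi(x)=\sqrt\varrho\,e^{-\vartheta x^2/2},\qquad \mathbb E\,d_\Pi(Z)^s=\Gamma,\qquad \mathbb E\big[d_\Pi(Z)^{s-1}d_\zeta(Z)\big]\le\Gamma\ \text{ for all }\zeta.$$

*Proof.* Let $\sigma=s+(1-s)v\in(s,1)$. Integration by parts gives $\mathbb E[X\tanh\mu X]=\mu\sigma$ and $\mathbb EX^2=1+s\mu^2\sigma$. Thus
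$$\alpha=1+\mu^2(2\sigma-1),\qquad v+\omega=1-\frac{\mu^2\sigma^2}{1+s\mu^2\sigma}<1,$$
and $\omega>0$ by Cauchy–Schwarz. We claim $\alpha(v+\omega)<1$. If $\sigma\le1/2$, this holds because $\alpha\le1$. Otherwise it follows from
$$(1+s\mu^2\sigma)\big(1-\alpha(v+\omega)\big)=\mu^2(1-\sigma)^2+\mu^4\sigma(2\sigma-1)(\sigma-s).\tag{17}$$
Consequently $\kappa:=1/v-\alpha>0$ and $\vartheta>0$.

Put $\varsigma^2=\omega/(v^2(1+s\vartheta\omega))$. The inequality between $\vartheta$ and the second term of the minimum in (3) rearranges to $v\varrho\varsigma^2\le\kappa$. Also $1-v\varrho=\kappa v(1-\vartheta v)$. So one of the following holds:

- (i) $v\varrho=1$ and $\varsigma^2\le\kappa$;
- (ii) $v\varrho\varsigma^2=\kappa$.

In both cases $\varrho>0$. The formulas for $d_\Pi$ and $\mathbb Ed_\Pi(Z)^s$ are now Gaussian integrals.

Reweight the law of $Z$ by $d_\Pi(Z)^s/\Gamma$. Then $V=Z/v$ has law $N(0,\varsigma^2)$, and
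$$\frac{d_\zeta(Z)}{d_\Pi(Z)}=(v\varrho)^{-1/2}\exp\Big(-\frac{(V-\kappa\zeta)^2}{2\kappa}+\frac{v\varrho V^2}{2\kappa}\Big).$$
In case (i), this has mean $e^{(\varsigma^2-\kappa)\zeta^2/2}\le1$. In case (ii), it is the density of $N(\kappa\zeta,\kappa)$ with respect to $N(0,\varsigma^2)$, so it has mean 1. ∎

Both cases occur for each fixed $s$. As $\mu\to0$, (17) is of order $\mu^4$ while $\omega\le\mathbb E(\tanh\mu X-\mu X)^2=O(\mu^6)$, which gives case (i). As $\mu\to\infty$, $v\le2e^{-s^2\mu^2/2}$ while the second term in (3) is $O(\mu^2)$, which gives case (ii).

Since $0<\vartheta\le1/v$, we have $\Gamma\to1$ as $\mu\to0$. When $\mu_0=0$ we take $\Pi$ to be the point mass at 0. Then $Z=0$, and $\mathbb Ed_\Pi(Z)^s=\Gamma$ still holds.

### D.4 Putting it together

*Proof of Theorem 1.2.* **Lower bound.** By sufficiency, a tester may be taken to reject with some probability $\phi(Y)$ that depends on the histogram. Draw $\zeta\sim\Pi$, and let $k(\zeta)$ be the admissible integer nearest to $\gamma m+\zeta\sqrt m/2$. Put $D_\Pi=\int D_{k(\zeta)}\,d\Pi$. Every distribution in this mixture is $\varepsilon$-far. So for any bounded interval $I$, (15) gives
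$$e^{s\tau}\frac{\delta_-}{P_-}+e^{-(1-s)\tau}\frac{\delta_+}{P_+}\ge\int_{T\in I}\min\big(e^{-s(T-\tau)},\ e^{(1-s)(T-\tau)}D_\Pi\big)\,d\mathsf M.$$
By Lemma D.1, $\int_{T\in I}D_k\,d\mathsf M$ is bounded uniformly in $k$. Lemma D.2 and dominated convergence in $\zeta$ therefore let us replace $D_\Pi$ by $d_\Pi(W)$, at a cost of $o(1)$. Apply Lemma C.2(c), and then let $I$ increase to $\mathbb R$. The lower limit of the left side is at least
$$\mathbb E\int_{\mathbb R}\min\big(e^{-sx},\ e^{(1-s)x}d_\Pi(Z)\big)\,dx=\frac{\mathbb E\,d_\Pi(Z)^s}{s(1-s)}=\frac\Gamma{s(1-s)}.$$
Multiplying by $s(1-s)/\Gamma$ proves part 1.

**Upper bound for $\mu_0=0$.** Reject when $T>\tau$. By (15) and Lemma C.2(a,c), $\delta_-\sim P_-e^{-s\tau}/s$. Since $f$ is convex, $T$ is Schur-convex. Lemmas A.4 and D.1 then give $\delta_+\le(1+o(1))P_+e^{(1-s)\tau}/(1-s)$. As $\Gamma\to1$, these are the required bounds.

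**Upper bound for $\mu_0>0$.** Use the tester (4), first with $M$ fixed. Then $h$ is bounded and Lipschitz, and $h\ge\log d_\Pi$.

Since $|t''|\le2f''$, both $f+t/2$ and $f-t/2$ are convex. So if a histogram $y$ majorizes $y'$, then
$$|W(y)-W(y')|\le2m^{-1/2}\big(T(y)-T(y')\big).$$
Thus $T+h(W)$ is Schur-convex for large $m$. By Lemma A.4, $\delta_+$ is attained at some admissible $k$.

Pass to a subsequence along which $2\sqrt m(k/m-\gamma)$ has a limit $\zeta\in[-\infty,\infty]$. If $\zeta$ is infinite, Lemma D.1 gives $\delta_+=o(P_+)$, because $L\asymp m$. If $\zeta$ is finite, use Lemmas D.2 and C.2(c) on bounded ranges of $T$, and Lemma D.1 on the lower tail. The boundary of the rejection region is null for the limiting measure, so
$$\frac{\delta_+}{P_+}\to\frac{e^{(1-s)\tau}}{1-s}\,\mathbb E\big[e^{(s-1)h(Z)}d_\zeta(Z)\big]\le\frac{e^{(1-s)\tau}}{1-s}\,\Gamma.$$
The inequality follows from $h\ge\log d_\Pi$ and Lemma D.3. In the same way, Lemma C.2(a,c) gives
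$$\frac{\delta_-}{P_-}\to\frac{e^{-s\tau}}s\,\mathbb E\,e^{sh(Z)}\le\frac{e^{-s\tau}}s\big(\Gamma+\varrho^{s/2}e^{-sM}\big).$$
These bounds hold for each fixed $M$. Letting $M\to\infty$ slowly enough proves part 2. ∎

*Proof of Theorem 1.1.* Take $s=s^*$ from Lemma B.5, so that $\Psi'(s)=0$, and take $e^\tau=(1-s)/s$. Then $\hat\delta_-$ and $\hat\delta_+$ both equal the main term of (5). Apply Theorem 1.2. ∎

*Proof of Theorem 1.3.* Here $s^*\to1/2$, $\Gamma\to1$ and $m\Delta\sim8L$. So the prefactor in (5) is $(1+o(1))/\sqrt{4\pi L}$, and Lemma B.5 gives the exponent. Since $T=S$, Theorem 1.2 with $\tau=0$ shows that the stated tester attains this error. ∎

*Proof of Corollary 1.4.* Fix $s$ and $g$, and let $(w,z)$ and $R$ be as in Lemma B.1. Put
$$\bar u=\tfrac12(1+t_{g,w})u_1+\tfrac12(1-t_{g,w})u_0.$$
Then $e^{f_{g,w}(y+1)-f_{g,w}(y)}=\bar u(y)/\sqrt{u_0u_1}$. By the envelope theorem, (9) and (11),
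$$\partial_\lambda G=-z-s\big((2g-1)b(g)+\mathrm{kl}(g)\big)=-z+\tfrac s2\log(u_0u_1)=\log\mathbb E_R\,\bar u^s.$$
We have $\mathbb E_R\bar u=1$ by (9), and $\operatorname{Var}_R\bar u\gtrsim\varepsilon^2\mu^2$ by Lemma A.5(b). Strict concavity of $x^s$ gives $m\lambda\,\partial_\lambda G\le-cL$, uniformly in $s$ and $g$.

Fix $x>0$, and let $n_\pm$ be the integers nearest to $n(1\pm x/L)$. Rounding is negligible because $n/L\to\infty$. Passing from $n$ to $n_+$ lowers $m\min_s\Psi$ by at least $c'x$, and passing to $n_-$ raises it by at least $c'x$. By Lemma B.5, the prefactor in (5) changes by a factor $1+o(1)$. Theorem 1.1 therefore gives $\delta^*(n_+)<\delta<\delta^*(n_-)$ eventually.

Since $\delta^*$ is nonincreasing in the sample size, $n_-<n^*\le n_+$. As $x$ is arbitrary and $L\asymp\log(1/\delta)$, the claim follows. ∎

## E The Huber Tester Loses an Unbounded Factor

*Proof of Theorem 1.5.* Here $\lambda=1$ and $\mu_0=0$. Take $s=s^*\to1/2$. Then $P_-=P_+=:P$ and $\delta^*\sim2P$.

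Let $y=1$ if $\beta\ge4$, and $y=5$ otherwise. On $\{y,\dots,y+4\}$, the function $h_\beta(\cdot-1)$ agrees with a polynomial of degree at most two. The collisions and TV summands do too. Hence the multisets
$$\mathcal A=\{y,\ (y+2)^{\times6},\ y+4\},\qquad \mathcal B=\{(y+1)^{\times4},\ (y+3)^{\times4}\}$$
contribute equally to $N$ and to the tester's statistic $S_{\mathrm H}$. Their contributions to $T$ differ by a fourth difference of $f$. Since $(\log\cosh)''''(0)=-2$ and $w\to0$, this difference has absolute value $a\asymp\varepsilon^4$.

Work under $R^{\otimes m}$, and group the first half of the bins into blocks of eight. Call a block *active* if its counts form $\mathcal A$ or $\mathcal B$. Each of the two has probability $\Omega(1)$, so with probability $1-o(1)$ there are $\Omega(m)$ active blocks. Condition on the set of active blocks and on all counts outside them. The number of blocks of type $\mathcal B$ is then binomial, with variance $\Omega(m)$.

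Fix $A>1$ and let $j=\lceil2A/a\rceil$. Since $\varepsilon\gg m^{-1/8}$, we have $j=o(\sqrt m)$. So shifting this binomial by $j$ changes its law by $o(1)$ in total variation. Let $(N',S_{\mathrm H}',T')$ be the partial sums over the first half. It follows that their law is within $o(1)$ in total variation of the law of $(N',S_{\mathrm H}',T'+ja)$.

Let $\phi(S_{\mathrm H})$ be the tester's rejection probability. Put $I=[-A,-A+1]$ and $I'=I+ja$. Given the first half, the conditional mean of $\mathcal N\,\phi\,1_{\{N=n,\,T\in I'\}}$ is a function of $(N',S_{\mathrm H}',T')$. By Lemma C.2(a) this function is $O(1)$. Therefore
$$\int_{T\in I}\phi\,d\mathsf M=\int_{T\in I'}\phi\,d\mathsf M+o(1).$$
Since $ja\to2A$, Lemma C.2(c) gives $\mathsf M(T\in I')\to1$. So eventually one of the following holds.

- $\int_{T\in I}\phi\,d\mathsf M\ge1/3$. Then (15) gives $\delta_-\ge Pe^{s(A-1)}/3$.
- $\int_{T\in I'}(1-\phi)\,d\mathsf M\ge1/3$. Take $k$ nearest to $\gamma m$. By Lemmas D.2 and C.2(c), $D_k\to1$ in $L^1(\mathsf M)$ on bounded ranges of $T$. Then (15) gives $\delta_+\ge(1/3-o(1))Pe^{(1-s)A}$.

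Since $A$ is arbitrary, $\max(\delta_-,\delta_+)/\delta^*\to\infty$. ∎
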